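# Circulant TSP without symmetry: Lower bounds for the prime-squared case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beal, Bouabida, Gutekunst, and Rustad showed that symmetric circulant TSP on $p^2$ vertices, for $p$ an odd prime, is efficiently solved by a tour with at most two edge lengths. We show that neither conclusion extends to asymmetric costs, unless P = NP in the case of efficiency. For asymmetric circulant TSP on $p^2$ vertices, the number of distinct lengths needed in an optimal tour is $\Theta(p)$ in the worst case. Moreover, the problem is NP-hard to approximate within any constant factor below 2, even with four distinct (not necessarily metric) costs.

**Keywords:** Traveling Salesman Problem, Circulant, Asymmetric, Inapproximability

## 1. Introduction and asymmetric circulant TSP

The Traveling Salesman Problem (TSP) asks for a cheapest Hamiltonian cycle, or *tour*, on $n$ vertices. In *circulant TSP* the vertices are the elements of $\mathbb Z_n$, and the cost of an arc $(v,v+d)$ depends only on its **length** $d$. An input is thus a list of nonnegative costs $c_1,\dots,c_{n-1}$. The *symmetric* problem requires $c_d=c_{n-d}$, and the *asymmetric* problem does not. Neither assumes the triangle inequality.

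The problem goes back to Garfinkel's work on wallpaper cutting [7], and its complexity has been posed as an open question for decades (see [3,8,9]). Several special cases are easy with or without symmetry. When $n$ is prime, repeating a cheapest length gives an optimal tour [7]. A greedy algorithm of Bach, Luby, and Goldwasser finds a cheapest Hamiltonian path (see [8]). Instances with two lengths of finite cost were solved by Yang, Burkard, Çela, and Woeginger [11] in the asymmetric setting, and by Gutekunst, Jin, and Williamson [10] in the symmetric setting.

Beal, Bouabida, Gutekunst, and Rustad [2] moved from primes to their squares. For symmetric costs and $n=p^2$, with $p$ an odd prime, they showed that some optimal tour uses only a cheapest length and a cheapest length coprime to $p$. Gutekunst [9] used this to list the vertices of the associated edge-length polytope. He also showed that this polytope has superpolynomially many vertices when $n$ is a power of 2, starting from greedy paths with at most $\log_2 n$ lengths.

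The proof in [2] uses symmetry to choose the direction in which each residue class modulo $p$ is traversed. The other easy cases suggest that a different argument might avoid this choice. We show that symmetry is essential, through two results on asymmetric instances with $n=p^2$:

- In Section 3, we determine, up to a constant factor, what replaces "two lengths." Some optimal tour always uses at most $3p-3$ lengths, and for every large prime $p$ there is an instance on which every optimal tour uses $\Omega(p)=\Omega(\sqrt n)$ lengths. This result is unconditional.
- In Section 4, we show that approximation within $2-\varepsilon$ is NP-hard for every fixed $\varepsilon>0$. The reduction writes out all $n-1$ costs and uses four values, each an integer at most $2p$.

We know of no earlier hardness result for prime-squared orders. Section 2 introduces the description of tours on which both constructions rest.

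## 2. Preliminaries: breaks, rises, and blocks

Throughout, $p$ is an odd prime and $n=p^2$. Following [2], we call the residue classes modulo $p$ *columns*. We picture $v+p$ one *row* above $v$. An element of $\mathbb Z_n$ is *crossing* if it is not a multiple of $p$. Every tour has at least $p$ arcs of crossing length.

Most arcs in our tours have length $-p$, so we record only the exceptions. Similar bookkeeping is standard for segment rearrangements (see, e.g., [1]).

**Definition 2.1.** Let $\tau$ be a permutation of $\mathbb Z_n$, viewed as a successor map, and put $\pi(v)=\tau(v)+p$. A vertex $v$ is a **break** if $\pi(v)\ne v$. We then call $v\to\pi(v)$ a **jump** of *size* $\pi(v)-v$. For a break $v$, let $\nu(v)$ be the first break among $v-p,v-2p,\dots,v-p\cdot p$.

Both $\pi$ and $\nu$ permute the breaks. A jump of size $g$ stands for an arc of length $g-p$, so we may assign costs to jump sizes.

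**Lemma 2.2.** *The permutation $\tau$ is a tour if and only if every column contains a break and $\nu\pi$ is a single cycle on the breaks. If a tour has a jump $v\to v+Lp$ with $1<L<p$, then one of $v+p,\dots,v+(L-1)p$ is a break.*

**Proof.** A column without a break is a cycle of $\tau$. From a break $v$, the map $\tau$ moves to $\pi(v)-p$ and descends until it meets a break, namely $\nu(\pi(v))$. This proves the first statement. If the second failed, $\nu\pi$ would fix $v$. □

We call a jump $v\to v+Lp$ a **rise**. The next configuration supplies the required breaks to two rises at once.

**Definition 2.3.** A **block** is a sequence of consecutive jumps
$$a\to b\to z_1\to\cdots\to z_r\to b'\to a'$$
with $b=a+Lp$, $b'=b-\delta p$, and $a'=b'+Lp$, where $0<\delta<L$ and $2L-\delta<p$. The column of $a$ is its **hub**. We require that the $z_i$ lie outside the hub, and that $b'$ and $b$ are the only breaks of the hub strictly between $a$ and $a'$. The **core** of the block is $\{a,b,b',z_1,\dots,z_r\}$.

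On a core, $\nu\pi$ acts by
$$a\mapsto b'\mapsto b\mapsto\nu(z_1),\qquad z_i\mapsto\nu(z_{i+1})\ \ (i<r),\qquad z_r\mapsto a. \tag{1}$$
So if each $z_i$ is the only break in its column, the core is a cycle of $\nu\pi$. A block joins the rest of a tour only when some $z_i$ shares its column.

**Example 2.4.** Let $p=5$, and let $\pi$ be the cycle $(0,10,9,5,15,16,17,18,19)$. Its first four jumps form a block with $L=2$, $\delta=1$, and $z_1=9$. The break $9$ shares a column with $19$, and $\nu\pi=(0,5,10,19,15,16,17,18,9)$. Hence $\tau$ is a tour.

We verify our constructions with the usual cycle-patching argument (see [8]).

**Lemma 2.5.** *Suppose every column contains a break. Designate some columns as anchor columns, and let $\nu_0$ fix their breaks and agree with $\nu$ elsewhere. Form a bipartite multigraph on the anchor columns and the cycles of $\nu_0\pi$, in which each break of an anchor column joins its column to its cycle. If this multigraph is a tree, then $\tau$ is a tour.*

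**Proof.** Restore $\nu$ one anchor column at a time. Each restoration composes the current permutation with a cyclic permutation. By acyclicity, its points lie in different current cycles, which therefore merge. By connectivity, one cycle remains at the end, and Lemma 2.2 applies. □

## 3. The number of lengths in an optimal tour

We begin with the upper bound. Its proof adapts the congruence in [2], replacing the choice between two directions by a choice between two crossing lengths.

**Proposition 3.1.** *Every asymmetric circulant instance on $p^2$ vertices has an optimal tour with at most $3p-3$ distinct lengths.*

**Proof.** Let $\ell$ be a cheapest length, and subtract $c_\ell$ from all costs. If $\ell$ is crossing, it gives an optimal tour by itself. So assume $p\mid\ell$.

There are only $p-1$ non-crossing lengths, so we may assume that an optimal tour uses at least $2p-1$ crossing lengths. Let $\gamma$ be the cost of the $p$th cheapest of these. The tour then costs at least $p\gamma$. Two of the $p$ cheapest, say $d$ and $d'$, are congruent modulo $p$.

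Now traverse a column with $p-1$ arcs of length $\ell$, leave it by an arc of length $d$ or $d'$, and do this $p$ times. This visits every vertex once. If $d$ is chosen $j$ times, the total displacement is $pd'+j(d-d')$ modulo $p^2$. Since $(d-d')/p$ is invertible modulo $p$, some $0\le j<p$ makes it zero. The resulting tour has at most three lengths and costs at most $p\gamma$. □

This bound has the right order. We have not tried to optimize the constant below.

**Theorem 3.2.** *For every sufficiently large prime $p$, there is an asymmetric circulant instance on $p^2$ vertices on which every optimal tour uses at least $p/14000$ distinct lengths.*

The idea is to force $\pi$ to pass over an interval of columns, which must then be visited by blocks with hubs outside the interval. It is cheapest to reach each such column from the nearer end, and this takes many different lengths.

Let $m=\lfloor p/250\rfloor$, and choose $e\in\{1,2\}$ so that $s=(2p+e)/3$ is an integer. Give the column of $xs$ the *label* $x \bmod p$. We allow the following jumps, whose sizes we treat as signed integers.

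| Jump | Size | Change in label |
|---|---|---|
| rise | $11p$ | $0$ |
| step | $s$ | $1$ |
| skip | $J=n-(p-m-1)s-21mp$ | $m+1$ |
| backward, for $x\equiv1 \pmod 3$ and $-m\le x\le m$ | $(ex-p)/3$ | $x$ |

For large $p$ we have $p/2<s<p$ and $n/4<J<n/3$, and backward sizes lie between $-0.34p$ and $-0.33p$.

For a tour using only these jumps, let $f$ be its number of rises, $U$ the sum of its positive sizes, and $B$ the sum of the absolute values of its negative sizes. Put
$$\Phi=B-\frac{fp}{2}+\frac{U-B}{10}.$$
Call the tour **tight** if $U-B=n$ and $\pi$ is a single cycle on the breaks, made up of steps, skips, and blocks, where each block has $\delta=1$ and exactly three jumps between its rises, all backward. Such a block has total size $21p$, and its three values of $x$ sum to zero.

**Lemma 3.3.** *A tour using only allowed jumps has $\Phi\ge n/10$, with equality if and only if it is tight.*

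**Proof.** A tight tour has $B=fp/2$, so $\Phi=n/10$. In general $U-B=wn$ for an integer $w$, and $fp\le U/11$.

If $w\ge2$, then $\Phi\ge B-(wn+B)/22+wn/10\ge 3wn/55>n/10$.

If $w\le0$, then $B\ge U$. The tour has at least $p$ crossing jumps, so $U+B\ge n/4$ and $B\ge n/8$. Hence $\Phi\ge 9B/10>n/10$.

It remains to show that $w=1$ implies $2B\ge fp$, with equality only for tight tours. On the circle $\mathbb R/n\mathbb Z$, let each jump *cover* the open interval along which its signed size moves it. We ignore integer points. Let $\beta(t)$ and $\varphi(t)$ count the backward jumps and the rises covering $t$. As $w=1$, exactly $\beta(t)+1$ jumps of positive size cover $t$. Where $\varphi>0$, put $\omega=2\beta/\varphi$. Then
$$\sum_{\text{rises }F}\int_F\omega\;\le\;2\int\beta\;=\;2B. \tag{2}$$
For a point $t$ covered by a rise, we note two facts.

- If another jump covers $t$, then $\beta(t)\ge1$, and so $\omega(t)\ge 2\beta(t)/(\beta(t)+1)\ge1$. Equality requires $\beta(t)=1$ and $\varphi(t)=2$.
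- If a step covers $t$, then $\varphi(t)\le\beta(t)$, and so $\omega(t)\ge2$.

Fix a rise $F$. By Lemma 2.2, its interval contains a break $z$ at distance at least $p$ from both ends. Follow $\pi$ from $z$. If we never reach or pass an end of the interval, we traverse a cycle containing a jump of positive size less than $11p$. This is a step, so $\int_F\omega\ge2s>p$. Otherwise, jumps other than $F$ cover everything between $z$ and one end, so $\int_F\omega\ge p$. Thus (2) gives $2B\ge fp$.

Suppose equality holds. Then each rise meets other jumps exactly on one interval of length $p$ at one of its ends. Each point of that interval is covered by two rises, one backward jump, and nothing else. Also, backward jumps cover no points outside rises.

Take a rise $a\to b$ whose shared interval is $(b-p,b)$; the other case is symmetric. The second rise covering the points just above $b-p$ does not cover those just below. It is therefore $b'\to a'$ with $b'=b-p$, and it has the same shared interval. The backward jumps there tile $(b',b)$, so they form a path from $b$ to $b'$. Their sizes force exactly three of them. No further jump covers a point of $(a,a')$, so this interval has no further break, and we have a block.

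Every point outside these intervals $(a,a')$ is covered by exactly one jump, a step or a skip. Hence blocks, steps, and skips tile the circle, and the tour is tight. □

Define the **span** of a block in a tight tour as the largest $|x|$ among its three backward jumps. This is half the sum of the three values $|x|$. For $1\le u\le m$, let $\operatorname{dist}(u)=\min\{u,m+1-u\}$.

**Lemma 3.4.** *There is a tight tour with one skip whose spans sum to at most $\sum_{u=1}^m(\operatorname{dist}(u)+6)$.*

**Proof.** Start with a skip from label $0$ to label $m+1$, followed by $p-m-1$ steps back to label $0$. For each $u\in\{1,\dots,m\}$ we insert one block, at the moment this sequence reaches its hub $h$.

- If $u\le(m+1)/2$, take $h\in\{0,-1,-2\}$ with $u-h\equiv1\pmod3$. The backward jumps follow the labels $h\to u\to h-4\to h$.
- Otherwise, take $h\in\{m+1,m+2,m+3\}$ with $h-u\equiv1\pmod 3$. The backward jumps follow $h\to h+4\to u\to h$.

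All these label changes are $1$ modulo $3$, and the span is at most $\operatorname{dist}(u)+6\le m$. By the definition of $J$, the sizes total $n$. So the pieces tile the circle, no vertex repeats, and $\pi$ is a permutation.

Apply Lemma 2.5 with anchor columns $-4,-5,-6,m+5,m+6,m+7$. By (1), each core is a cycle of $\nu_0\pi$. In a hub, $\nu$ sends the start of the first block to the end of the last. The tails of the steps and the skip therefore form one further cycle. That cycle meets each anchor column once, and each core has exactly one break in an anchor column. The multigraph is a tree, so we have a tour. □

**Proof (of Theorem 3.2).** Consider the following objectives, in decreasing priority:

1. minimize the number of jumps that are not allowed;
2. minimize $\Phi$, computed from the allowed jumps;
3. maximize the number of skips;
4. minimize the sum of $|x|$ over backward jumps.

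Each is linear in the numbers of arcs of each length. As there are finitely many tours, a weighted sum of the four has exactly the lexicographic optima as its minimizers. Adding a constant to every cost makes the costs nonnegative, and this is our instance.

By Lemmas 3.3 and 3.4, an optimal tour is tight and has a skip. Say it has $S$ steps and $k$ blocks. The sizes total $n$, so $k\le p/21$ and there are at most three skips. There are at least $p$ crossing jumps, so $S\ge 6p/7-3$, and the steps total more than $n/2$. Hence there is exactly one skip. Comparing with the definition of $J$ gives
$$\bigl(S-(p-m-1)\bigr)s=21(m-k)p.$$
Thus $S=p-m-1+ip$ for an integer $i\ge0$, and $is\le 21m<s$. So $S=p-m-1$ and $k=m$.

Translate the tour so that the skip starts at label $0$. The steps and the skip then avoid the columns $1,\dots,m$, which we call the *hole*. All hubs lie outside the hole.

Form a multigraph on the hole columns and one extra node $*$ that stands for all other columns. Each block gives an edge between the nodes containing its breaks $z_1$ and $z_2$. This multigraph is connected. Otherwise, take a component that misses $*$. It has an edge, since every column has a break. By (1), the cores of its blocks form a set closed under $\nu\pi$, and this set omits the tail of the skip. That contradicts Lemma 2.2.

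With $m$ edges and $m+1$ nodes, the multigraph is a tree. Assign to each hole column $u$ the first block on its path to $*$, and let $\sigma(u)$ be the span of that block. This assignment is a bijection. Each of $z_1,z_2$ is joined to the hub by one jump, so $\sigma(u)\ge\operatorname{dist}(u)$. Objective 4 and Lemma 3.4 give
$$\sum_{u=1}^m\bigl(\sigma(u)-\operatorname{dist}(u)\bigr)\le6m.$$
So at least $m/2$ columns satisfy $0\le\sigma(u)-\operatorname{dist}(u)\le12$. At most $26$ of these share a value of $\sigma$. The tour therefore has at least $m/52\ge p/14000$ different spans, and at least that many different lengths. □

## 4. Hardness of approximation

The two-class result of [2] does survive without symmetry when $n=p^2$. If a cheap length is crossing, it forms a tour. Otherwise $p$ expensive arcs are necessary, and they suffice to link cheap paths through the columns. With four costs, even approximation is hard.

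**Theorem 4.1.** *For every fixed $\varepsilon>0$, it is NP-hard to approximate asymmetric circulant TSP within a factor $2-\varepsilon$. This holds for explicitly listed instances on $p^2$ vertices, $p$ prime, whose costs take four integer values in $[0,2p]$.*

We reduce from a path partition problem. The gadget in the next proof is an oriented version of the standard one for partitioning a graph into paths of length two (see [6]).

**Lemma 4.2.** *It is NP-hard to decide whether the vertices of an acyclic digraph can be partitioned into directed paths on three vertices.*

**Proof.** We use Exact Cover by 3-Sets, which is NP-complete [6]. Create a vertex for each element. For each set $C=\{a,b,c\}$ and each $z\in C$, add a path $z\to z_C^1\to z_C^2\to z_C^3$ on three new vertices. Also add the arcs $a_C^3\to b_C^3\to c_C^3$.

In a partition, $z_C^1$ lies on $(z,z_C^1,z_C^2)$ or on $(z_C^1,z_C^2,z_C^3)$. The first option forces the path $(a_C^3,b_C^3,c_C^3)$, and hence forces the first option for all three elements of $C$. So each gadget covers all of its elements or none, and both choices are available. Partitions thus correspond to exact covers. □

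Fix such a digraph on $N=3t$ vertices, numbered so that every arc $(i,j)$ has $i<j$. Put
$$\lambda_i=2Ni^2+i,\qquad \Lambda=\{\lambda_1,\dots,\lambda_N\},\qquad m=\lambda_N+1.$$
A positive difference $\lambda_j-\lambda_i$ determines $j-i$ (reduce modulo $2N$), then $j+i$, and so the pair $(i,j)$. This is a Sidon set in the style of Erdős and Turán [5]. Codenotti, Gerace, and Vigna [4] used related embeddings to prove that clique and coloring are hard on circulant graphs. Call the elements of $\{1,\dots,m\}\setminus\Lambda$ *idle*. Note that $1$ and $m$ are idle, and that $m\ge58$.

We will again make blocks fill a hole of $m$ columns. This time, every cheap tour will have a single hub, and the blocks that visit $\Lambda$ will trace paths in the digraph. Set
$$k=m-2t,\qquad f=2k+2,\qquad Z=m^2,\qquad R=10m^2.$$
Choose a prime $p$ with $R^{16}<p<2R^{16}$, which exists by Bertrand's postulate. Let
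$$L=\lceil (p+R^{12})/f\rceil,\qquad E=fL-p.$$
Then $L>R^{15}$ and $R^{12}\le E<R^{12}+f$.

We describe jumps by integer pairs $(x,y)$. A **step** is $(1,0)$ and a **rise** is $(0,L)$. There are six further types, each with a quota $q_\kappa<R$.

| Type $\kappa$ | Name | $x$ | $\eta$ | $q_\kappa$ |
|---|---|---|---|---|
| 0 | skip | $m+1$ | – | $1$ |
| 1 | anchor | $Z$ | $0$ | $k$ |
| 2 | idle exit | $2Z+u$, for $u$ idle | $0$ | $m-3t$ |
| 3 | active exit | $2Z+u$, for $u\in\Lambda$ | $2$ | $t$ |
| 4 | link | $\lambda_j-\lambda_i$, for $(i,j)$ an arc | $-1$ | $2t$ |
| 5 | return | $-3Z-u$, for $1\le u\le m$ | $-1$ | $k$ |

The skip has $y=1$. A jump of type $\kappa\ge1$ has
$$y=-R^8x+\eta R^6+R^\kappa .$$
All six types satisfy $|x|<R$ and $|y|<R^9$. Finally, put
$$Y_0=-kR^6+\sum_{\kappa=0}^5q_\kappa R^\kappa,\qquad D=E+Y_0,$$
so that $|Y_0|<R^7$ and $1<D<2R^{12}$.

The pair $(x,y)$ stands for the jump size $-Dx+py \bmod n$. In this section the column of $-Dx$ has *label* $x\bmod p$. A run of consecutive jumps returns to its column exactly when its $x$-sum is a multiple of $p$. Moreover,
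$$\text{a run with sums }(wp,\,y)\text{ ends }y-wD\text{ rows higher, modulo }p. \tag{3}$$
In particular, the listed pairs give distinct sizes, none equal to $0$ or $p$.

Arcs of length $-p$ cost $0$, and steps cost $1$. Rises and jumps of types 0–5 cost $M=\lceil 2p/R\rceil$. All other lengths cost $2p$.

**Lemma 4.3.** *If the digraph has a partition into directed three-vertex paths, then some tour costs at most $(1+2/m)p$.*

**Proof.** We form $k$ runs $W_1,\dots,W_k$.

- For each idle $u$, take an anchor, the exit for $u$, and the return for $u$.
- For each path $(i,j,l)$ of the partition, take an anchor, the exit for $\lambda_i$, the links for $(i,j)$ and $(j,l)$, and the return for $\lambda_l$.

Each run has $x$-sum $0$ and $\eta$-sum $-1$, so its $y$-sum lies in $(-R^6,0)$. These $y$-sums total $Y_0-1$. Let $W_0$ consist of $3Z$ steps, the skip, and $p-3Z-m-1$ more steps. By (3), it ends $D-1$ rows lower in its starting column.

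Put a rise before and after each $W_i$, and concatenate the results, starting at vertex $0$. The net number of rows gained is
$$fL+(Y_0-1)-(D-1)=p.$$
The sequence thus closes, and its $k+1$ pieces are stacked exactly once around column $0$.

Every column other than $0$ and $Z$ is visited exactly once: the labels $3Z+1,\dots,3Z+m$ by $W_1,\dots,W_k$, and the rest by $W_0$. Column $Z$ is visited once by each $W_i$. These visits are at different vertices, because the runs start more than $L$ rows apart and reach column $Z$ with $y$-sum less than $R^9$ in absolute value.

So the sequence defines a permutation $\pi$ made of $k+1$ blocks. With anchor column $Z$, the multigraph of Lemma 2.5 is a star by (1), and we have a tour. It has fewer than $p$ steps and $f+\sum_\kappa q_\kappa\le5m$ jumps of cost $M$. Its cost is at most $p+p/m+5m\le(1+2/m)p$. □

**Lemma 4.4.** *If some tour costs less than $(2-1/m)p$, then the digraph has a partition into directed three-vertex paths.*

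**Proof.** Such a tour uses only listed jumps. It has fewer than $R$ jumps of cost $M$ and fewer than $2p-R^2$ steps. So any set of its jumps has $x$-sum in $(-R^2,2p)$, and the jumps of types 0–5 in that set have $y$-sum less than $R^{10}$ in absolute value.

*First, we show that $\pi$ is a single cycle on the breaks, with $f$ rises and $q_\kappa$ jumps of each type $\kappa$.*

Any cycle of jumps has $x$-sum $wp$ with $w\in\{0,1\}$. Write its number of rises as $if+r$, with $0\le r<f$ and $0\le i<R$. Let $Y$ be the $y$-sum of its jumps of types 0–5. By (3),
$$rL+(iE+Y-wD)\equiv0\pmod p.$$
The term in parentheses has absolute value less than $R^{14}$. If $r\ge1$, then $R^{14}<rL\le p+E-L<p-R^{14}$, which is impossible. So $r=0$ and $(i-w)E=wY_0-Y$. The right side is smaller than $E$ in absolute value, so $i=w$ and $Y=wY_0$.

Reduce this last equation modulo $R^6$ and compare digits in base $R$. This shows that the cycle has exactly $wq_\kappa$ jumps of type $\kappa$. If $w=0$, the cycle would consist of steps alone and have $x$-sum $0$, which is impossible. So every cycle has $w=1$. The total $x$-sum is below $2p$, so there is just one cycle.

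*Second, we show that all rises lie in one column, and determine what lies between them.*

The rises cut the cycle into $f$ possibly empty runs, which we call *levels*. A *dip* is a run within a level that has $x$-sum $0$ and negative $y$-sum. A level is *long* if it contains a run with $x$-sum $p$. A long level has more than $p-R^2$ steps, while the whole cycle has fewer than $p+R^2$. So at most one level is long.

We claim that every rise is adjacent to a level that is long or contains a dip. Let the rise be $v\to v'$. By Lemma 2.2 there is a break $z=v+\rho p$ with $0<\rho<L$. Suppose the run from $v'$ to $z$ contains $j$ rises, where $0\le j\le f-1$. By (3),
$$jL+\theta\equiv\rho-L\pmod p\qquad\text{for some }|\theta|<R^{13}.$$
For $1\le j\le f-2$ the left side lies in $(0,p-L)$, while the right side has its residue in $(p-L,p)$. Hence $j=0$ or $j=f-1$. So either the run from $v'$ to $z$ or the run from $z$ to $v$ lies within an adjacent level. If its $x$-sum is $p$, that level is long. If its $x$-sum is $0$, then by (3) and the bound $R^{10}$ its $y$-sum equals $\rho-L$ or $-\rho$, so it is a dip. This proves the claim.

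A dip contains no step or skip. Otherwise its jumps of types 1–5 would have $x$-sum at most $-1$, and its $y$-sum would be at least $R^8-R^7>0$. It follows that a dip has negative $\eta$-sum. A dip also contains a return, since only returns have negative $x$.

By the claim, at least $f/2=k+1$ levels are long or contain a dip. There are only $k$ returns. So exactly $k$ levels contain dips, and one further level is long. Choose one dip in each of those $k$ levels. Each chosen dip has exactly one return.

Suppose a chosen dip has $\alpha$ anchors and $\alpha'$ exits. Its $x$-sum is zero, which gives $\alpha'\le1$ and then
$$|\alpha+2\alpha'-3|\,Z\le(2t+1)m<Z.$$
Thus $\alpha+2\alpha'=3$, and $\alpha\ge1$. There are only $k$ anchors, so $\alpha=\alpha'=1$ in every chosen dip. A dip with an active exit needs at least two links to have negative $\eta$-sum. There are $t$ such dips and $2t$ links, so each has exactly two, and dips with an idle exit have none.

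The chosen dips therefore contain all jumps of types 1–5. The steps and the skip have total $x$-sum $p$, so they all lie in the long level. Every other level is a chosen dip or is empty. Hence all rises lie in one column, which we translate to label $0$.

*Third, we recover the partition.*

The long level misses an interval of $m$ nonzero labels, which we again call the hole. By Lemma 2.2, the dips visit every hole column.

Every label visited by a dip has the form $\mu Z+\xi$, with $|\mu|\le3$ and $|\xi|\le3m$. Call $\mu$ its *zone* and $\xi$ its *offset*. Since $Z>7m$, the hole meets only one zone. The anchor, exit, and return change the zone by $1$, $2$, and $-3$, and links do not change it. So, in whatever order its jumps occur, a dip enters each nonzero zone at most once.

A dip with $g$ links thus has at most $g+1$ breaks in a given nonzero zone. In zone $0$ it has at most $g$ breaks besides its endpoints. The sum of $g+1$ over the dips is $k+2t=m$. Consequently the hole lies in a nonzero zone, every dip visits that zone and makes all its links there, and these visits cover each hole label exactly once.

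The zone is not $1$, since every dip would then begin with its anchor and visit label $Z$, although $k\ge2$. It is not $-1$, since every dip would end with its anchor and visit label $-Z$.

In zones $2$ and $3$, the exit precedes the visit and the return follows it. A dip whose exit has parameter $u$ then visits the offsets
$$u\quad\text{(if $u$ is idle)},\qquad\text{or}\qquad u,\ u+d,\ u+d+d'\quad\text{(if $u\in\Lambda$)}, \tag{4}$$
where $d,d'$ are the $x$-values of its links. In zones $-2$ and $-3$, the return precedes the visit and the exit follows it. Reading the dip backward, the negated offsets then have the form (4).

In both cases the numbers (4), taken over all dips, are $m$ distinct consecutive integers. The $m-3t$ idle dips supply every idle number, including $1$ and $m$. So these integers are $1,\dots,m$, and the $t$ triples in (4) partition $\Lambda$. A difference of two elements of $\Lambda$ determines them, so each link joins the two ends of its own arc. The triples are therefore directed paths that partition the digraph. □

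**Proof (of Theorem 4.1).** The prime $p$ is polynomially bounded in $N$, so we can find it and list all $p^2-1$ costs in polynomial time. Digraphs with $m\le5/\varepsilon$ have bounded size and can be handled directly. Otherwise $(2-\varepsilon)(1+2/m)<2-1/m$. By Lemmas 4.3 and 4.4, a $(2-\varepsilon)$-approximate tour then costs less than $(2-1/m)p$ exactly when the partition exists. Lemma 4.2 completes the proof. □

Adding $2p$ to every cost preserves the optimal tours and enforces the triangle inequality. The exact asymmetric problem on $p^2$ vertices is therefore strongly NP-hard for metric costs as well, although the factor $2-\varepsilon$ does not carry over. For asymmetric instances on $p^2$ vertices, we leave open whether three costs suffice for hardness and whether the factor 2 can be attained in polynomial time.
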